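# Monotone Shipment Consolidation Policies under Poisson Demand: Squared Delay as the Critical Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

A warehouse consolidates Poisson orders under a dispatch rule that restarts after each shipment. Wei, Çetinkaya and Cline showed that quantity-based and hybrid rules have smaller average squared delay than the time-based rule of the same frequency. We ask which other rules share this advantage, and how much customer impatience it survives.

Call a rule *monotone* if postponing orders never advances the dispatch, and postponing all orders by $s$ postpones it by at most $s$. We prove that every monotone rule has average squared delay at most $T^2/3-\mathrm{Var}(\tau)/(3\lambda T)$. Here $\lambda$ is the demand rate and $\tau$ is the cycle length, with mean $T$. The time-based and quantity-based rules both attain the bound.

The square is critical. For a convex, concave or S-shaped delay penalty $f$, the time-based rule is a worst monotone rule at every demand rate and frequency if and only if $f(x)/x^2$ is nonincreasing. For hybrid rules, the same criterion holds for every continuous nondecreasing penalty with $f(0)=0$. Under powers above two, the quantity-based rule becomes the worst monotone rule, to second order in large loads.

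## 1 Introduction and Motivations

Shipment consolidation saves dispatch costs by making orders wait. Three policies dominate its study. The quantity-based policy (QP) ships when a given number of orders has accumulated. The time-based policy (TP) ships periodically. The hybrid policy (HP) ships when either a quantity limit or a time limit is reached. Policies with the same expected cycle length pay the same fixed dispatch cost per time unit, so they can be ranked by the delay they impose.

For Poisson demand and a linear delay penalty, QP is best, TP is worst, and HP lies between them [10]. Wei, Çetinkaya and Cline [11] represented impatient customers by a squared penalty. They found that HP can then overtake QP, while TP remains last. The latter fact is surprising. TP never delays an order by more than one mean cycle, whereas delays under QP are unbounded, and squaring ought to punish them.

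This raises two questions. Does TP lose only to these two competitors, or to every rule that responds to demand in a consistent direction? Would it still lose if customers were slightly more impatient?

We show that under squared delay TP loses to every monotone policy whose cycle length is not constant. These policies may use the ages of all outstanding orders. We also show that for any power above two, even the comparison with QP is reversed at large loads. The penalty chosen in [11] is therefore the last power for which its conclusion about TP is true.

Section 2 reviews earlier work and lists the contributions. Section 3 sets up the model, Section 4 gives the comparisons, and Section 5 concludes. Proofs are in the Appendix.

## 2 Previous Literature and Our Contributions

### 2.1 Related Literature on Linear Delay

Higginson and Bookbinder [6] compared QP, TP and HP by simulation. Çetinkaya, Mutlu and Wei [2] studied their average order delay ($AOD$) and observed the ranking at equal frequencies numerically. Wei, Çetinkaya and Cline [10] proved this ranking. They showed that QP minimizes $AOD$ among all renewal-type policies of the same frequency. Their upper bounds concern particular policies, including variants whose clock starts at the first order.

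### 2.2 Related Literature on Nonlinear Delay

The closest work is [11], which introduces the average order squared delay ($AOSD$) in an integrated inventory and dispatch model. Its Theorem 9 shows that QP and HP have smaller $AOSD$ than TP, and gives a numerical case in which HP beats QP. The comparison of HP with TP rests on its Lemma 6. For a Poisson variable $X$ and $X_q=\min(X,q)$, that lemma states that

$$
\mathbb E[X_{q+1}(X_{q+1}-1)(X_{q+1}-2)]<(\mathbb E X_q)^3. \tag{1}
$$

The proof differentiates explicit expressions in the Poisson mean. General policies offer no such expressions.

He, Bookbinder and Cai [5] study optimal clearing policies in discrete time when penalties depend on individual delays. Our question concerns the worst policy in a class. We know of no earlier squared-delay comparison with TP for a general class of age-dependent policies, or of a characterization of the penalties that preserve the known rankings.

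### 2.3 Overview of Our Results

All comparisons assume Poisson demand, policies that restart at each dispatch, and equal expected cycle lengths. Penalties are continuous and nondecreasing, and vanish at zero.

1. We bound the $AOSD$ of every monotone policy by that of TP minus a variance term. The bound is exact for QP and TP, and it sharpens (1) (Theorem 6).
2. We show that HP is always at least as good as TP exactly when $f(x)/x^2$ is nonincreasing. For convex, concave or S-shaped $f$, the same criterion governs all monotone policies (Theorem 9).
3. We show that QP is always at least as good as HP exactly when $f(x)/x$ is nonincreasing (Theorem 11).
4. For $f(x)=x^p$ with $p>2$, we give a two-term upper bound for all monotone policies at large loads, and show that QP attains both terms (Theorem 12).

The main step compares a policy with a copy that starts with one order already waiting. Applying this comparison at every instant of a cycle gives a cubic inequality, which replaces the explicit calculations behind (1).

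The supporting tools are the Mecke formula [9] and Harris's correlation inequality [3, 4]. Our monotonicity conditions resemble the axioms that Baccelli and Foss [1] use for queueing networks.

## 3 Model under Monotone Policies

### 3.1 Problem Setting and Policy Classes

Write $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$ and $a_+=a\vee0$. An *order sequence* is a nondecreasing sequence $\mathbf t=(t_1,t_2,\dots)$ in $[0,\infty)$ that tends to infinity. Let $N(x)=\#\{i:t_i\le x\}$. Inequalities between sequences are coordinatewise. The sequence $\mathbf t+s$ has every order postponed by $s$, and $\mathbf t\cup s$ has one more order, at time $s$. In expectations, $\mathbf t$ is a Poisson process of rate $\lambda$.

A *policy* is a measurable map from order sequences to dispatch times $\tau(\mathbf t)\in[0,\infty)$. It must be nonanticipating: $\tau(\mathbf t')=\tau(\mathbf t)$ whenever $\mathbf t'$ and $\mathbf t$ have the same orders in $[0,\tau(\mathbf t)]$. All $N(\tau)$ outstanding orders leave at time $\tau$, and the policy restarts.

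A policy is *monotone* if it satisfies the following two conditions.

- **(M1)** If $\mathbf t\le\mathbf t'$, then $\tau(\mathbf t)\le\tau(\mathbf t')$.
- **(M2)** For $s\ge0$, $\tau(\mathbf t+s)\le\tau(\mathbf t)+s$.

QP, given by $\tau=t_q$, is monotone, and so is TP, given by a constant. The class is closed under minima, maxima and the addition of nonnegative constants. It therefore contains HP, given by $t_q\wedge L$ with $0<L<\infty$. It also contains the first-order-clock variants $t_1+L$ and $t_q\wedge(t_1+L)$ of [10].

The class includes the control-limit policies

$$
\tau=\min\Big\{x:\sum_{t_i\le x}g(x-t_i)\ge c\Big\},\qquad c>0,
$$

where $g\ge0$ is nondecreasing, right-continuous and not identically zero. Indeed, later orders reduce the sum, and a common shift of the orders shifts $\tau$ equally. The class does not include a timetable that skips empty departures, which violates (M2).

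A *boundary policy* is a policy for which

$$
\tau>x\iff N(x)<\ell(x)
$$

for some nonincreasing $\ell:[0,\infty)\to\{0,1,\dots,\infty\}$. Such a policy uses only the clock and the count, and it is monotone. QP, TP and HP are boundary policies.

A *penalty* is a continuous nondecreasing function $f$ on $[0,\infty)$ with $f(0)=0$. Put $F(x)=\int_0^xf(u)\,du$. We call $f$ *S-shaped* if it is convex up to some $c\in[0,\infty]$ and concave from $c$ onward. This includes all convex and all concave penalties.

For a policy with $T=\mathbb E\tau\in(0,\infty)$, the mean load is $\lambda T$. The expected penalty per cycle and the average order penalty are

$$
C_f(\tau)=\mathbb E\sum_{t_i\le\tau}f(\tau-t_i),\qquad AOP_f(\tau)=\frac{C_f(\tau)}{\lambda T}.
$$

The choices $f(x)=x$ and $f(x)=x^2$ give $AOD$ and $AOSD$. Two policies are *matched* if they have the same $T$. The matched TP has $AOP_f=F(T)/T$.

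### 3.2 Fundamental Expressions

A change of time unit preserves all the classes above. We therefore take $\lambda=1$ in the lemmas and write $m=\mathbb E\tau$. Let $W_\tau=\sum_{t_i\le\tau}(\tau-t_i)$ be the cumulative delay.

The Mecke formula [9, Theorem 4.1] states that, for measurable $g\ge0$,

$$
\mathbb E\sum_i g(t_i,\mathbf t)=\int_0^\infty\mathbb E\,g(s,\mathbf t\cup s)\,ds. \tag{2}
$$

The event $\{s\le\tau\}$ depends only on the orders in $[0,s)$. Hence $\mathbb EN(\tau)=m$ and $\mathbb E\sum_{t_i\le\tau}t_i=\mathbb E\tau^2/2$.

Two derived policies are used throughout. The first starts with one order waiting:

$$
\tau^+(\mathbf t)=\tau(0,t_1,t_2,\dots).
$$

Its load $N(\tau^+)$ and cumulative delay $W_{\tau^+}$ count only the orders of $\mathbf t$. The second is the residual policy at a time $x\in[0,\tau(\mathbf t)]$. If $t_1,\dots,t_k$ are the orders strictly before $x$, it is

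$$
\tau_x(\mathbf u)=\tau(t_1,\dots,t_k,x+u_1,x+u_2,\dots)-x.
$$

**Lemma 1.** *Let $\tau$ be monotone.*

*(i) There are constants $A$ and $n$ such that $\tau(\mathbf t)\le A+t_n$ for all $\mathbf t$. In particular, $\tau$ and $N(\tau)$ have finite moments of every order.*

*(ii) As functions of the gaps $t_1,t_2-t_1,\dots$, the time $\tau$ is nondecreasing and the load $N(\tau)$ is nonincreasing.*

*(iii) Both $\tau^+$ and $\tau_x$ are monotone policies and satisfy (i) with the same constants.*

For $0\le a\le x$ and $x>0$, define

$$
\pi(x,a)=\mathbb P\big(\tau(\mathbf t\cup(x-a))>x\big),\qquad w(x)=\frac1x\int_0^x\pi(x,a)\,da.
$$

Thus $\pi(x,a)$ is the probability that the cycle survives time $x$ when an order of age $a$ is added. Let $H_\tau(a)$ be the expected number of orders per cycle that wait longer than $a$. By (2),

$$
xw(x)=\mathbb E[N(x)1_{\{\tau>x\}}],\qquad H_\tau(a)=\int_a^\infty\pi(x,a)\,dx. \tag{3}
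$$

**Lemma 2.** *For a monotone policy, $\pi(x,a)$ and $w(x)$ lie between $\mathbb P(\tau^+>x)$ and $\mathbb P(\tau>x)$. For every convex penalty,*

$$
C_f(\tau)\le\int_0^\infty f(x)w(x)\,dx. \tag{4}
$$

*For a boundary policy and any penalty, both sides of (4) equal $\mathbb EF(\tau^+)$.*

## 4 Comparative Analysis

### 4.1 New Properties of Monotone Dispatch Times

The first lemma measures the effect of one additional order.

**Lemma 3.** *Let $\tau$ be monotone and put $m^+=\mathbb E\tau^+$. Then $0\le m-m^+\le1$ and*

$$
\mathbb EW_\tau+\tfrac12\mathbb E(\tau^+)^2\le m\,m^+.
$$

For $0\le x\le\tau$, let $m_x$ and $m_x^+$ be the means of $\tau_x$ and $(\tau_x)^+$, with the past held fixed. Put $\kappa_x=m_x-m_x^+$. This is the expected time by which an order at $x$ advances the dispatch. By Lemmas 1 and 3, $m_x$ is bounded and $0\le\kappa_x\le1\wedge m_x$.

**Lemma 4.** *Let $\tau$ be monotone. If $G$ is continuously differentiable and $G(0)=0$, then*

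$$
G(m)=\mathbb E\int_0^\tau\big[(1-\kappa_x)G'(m_x)+G(m_x)-G(m_x^+)\big]\,dx. \tag{5}
$$

*Moreover,*

$$
\tau-m=-\int_{(0,\tau]}\kappa_x\,(dN(x)-dx)\quad\text{a.s.},\qquad \mathrm{Var}(\tau)=\mathbb E\int_0^\tau\kappa_x^2\,dx\le m. \tag{6}
$$

The representation in (6) is an instance of the Poisson Clark–Ocone formula [8], but we derive it directly. The two lemmas combine to give the central inequality.

**Lemma 5.** *Every monotone policy satisfies*

$$
\int_0^\infty x^2w(x)\,dx=\mathbb E\int_0^\tau xN(x)\,dx\le\frac{m^3-\mathrm{Var}(\tau)}3.
$$

### 4.2 Comparative Results

We now return to an arbitrary demand rate $\lambda$.

#### 4.2.1 Squared Delay Comparison

**Theorem 6.** *Every monotone policy with mean cycle length $T>0$ satisfies*

$$
AOSD\le\frac{T^2}3-\frac{\mathrm{Var}(\tau)}{3\lambda T}.
$$

*Equality holds for every TP and every QP. In particular, a monotone policy has strictly smaller $AOSD$ than the matched TP unless $\tau=T$ almost surely.*

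**Remark 7.** If dispatch times are independent of demand, variable cycles increase delay, because more orders fall in the long cycles. Theorem 6 gives the opposite sign when the variability is a monotone response to demand.

For $\lambda=1$ and $\tau=t_q\wedge L$, it is shown in [11] that the left side of (1), with $\mathbb EX=L$, equals $3C_{x^2}(\tau)$. Theorem 6 therefore improves (1) to

$$
\mathbb E[X_{q+1}(X_{q+1}-1)(X_{q+1}-2)]\le(\mathbb EX_q)^3-\mathrm{Var}(t_q\wedge L).
$$

**Remark 8.** Both monotonicity conditions are needed. There are policies that satisfy (M2) and have larger $AOSD$ than the matched TP. For every $c>1$, there are also such policies that satisfy (M1) and $\tau(\mathbf t+s)\le\tau(\mathbf t)+cs$. Appendix A.11 gives the examples.

#### 4.2.2 General Penalty Comparison

**Theorem 9.** *For a penalty $f$, the following are equivalent.*

*(a) The ratio $f(x)/x^2$ is nonincreasing on $(0,\infty)$.*

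*(b) For every $\lambda$, no QP has larger $AOP_f$ than the matched TP.*

*(c) For every $\lambda$, no HP has larger $AOP_f$ than the matched TP.*

*(d) For every $\lambda$, no boundary policy has larger $AOP_f$ than the matched TP.*

*If $f$ is S-shaped, these are also equivalent to:*

*(e) For every $\lambda$, no monotone policy has larger $AOP_f$ than the matched TP.*

For differentiable $f$, condition (a) says that $xf'(x)\le2f(x)$. The constant two has a simple heuristic source. Under QP, $\tau^+$ has mean $T-1/\lambda$ and variance close to $T/\lambda$. Relative to TP, the shorter mean saves about $f(T)$ per cycle, while the variance costs about $Tf'(T)/2$.

**Remark 10.** Some restriction on $f$ is needed for (a) to imply (e). Appendix A.11 shows that (e) forces every shifted penalty

$$
f_y(x)=f(y+x)-f(y),\qquad y\ge0,
$$

to satisfy (a). The penalty $f(x)=(x\wedge1)+(x-2)_+$ satisfies (a), but $f_1(x)=(x-1)_+$ does not.

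The other half of the linear-delay ranking has its own threshold.

**Theorem 11.** *For a penalty $f$, the following are equivalent.*

*(a) The ratio $f(x)/x$ is nonincreasing on $(0,\infty)$.*

*(b) For every $\lambda$ and every QP, no matched HP has smaller $AOP_f$.*

*(c) For every $\lambda$ and every QP, no matched boundary policy has smaller $AOP_f$.*

#### 4.2.3 Power Penalty Comparison

The last theorem describes what happens past the two thresholds.

**Theorem 12.** *Let $f(x)=x^p$.*

*(i) If $p>1$, there are arbitrarily large integers $q$ for which some HP with mean load $q$ has strictly smaller $AOP_f$ than both the matched QP and the matched TP.*

*(ii) If $p>2$, there is a constant $K_p$ such that every monotone policy with $\lambda T\ge1$ satisfies*

$$
\frac{AOP_f}{T^p}\le\frac1{p+1}+\frac{p-2}{2\lambda T}+\frac{K_p}{(\lambda T)^{3/2}}.
$$

*For QP with $q=\lambda T\to\infty$, the left side equals $\frac1{p+1}+\frac{p-2}{2q}+O(q^{-2})$.*

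The reversal can be substantial at small loads. Under cubic delay, Lemma 2 shows that the ratio of the QP penalty to the TP penalty is $(q-1)(q+1)(q+2)/q^3$. This equals $3/2$ at $q=2$. Table 1 collects the results for powers.

| Exponent | Position of TP | Position of HP |
|---|---|---|
| $0<p\le1$ | No monotone policy is worse | No HP beats QP |
| $1<p\le2$ | No monotone policy is worse | Some HPs beat both QP and TP |
| $p>2$ | QP is worse for all large $q$ | Some HPs beat both QP and TP |

*Table 1. Comparison of matched policies under the penalty $x^p$.*

## 5 Conclusion

Under Poisson demand, every monotone policy is at least as good as periodic dispatching at the same frequency for squared delay. No higher power has this property. In the integrated model of [11], replenishment is instantaneous and does not affect delays, so these comparisons apply to its waiting cost. They make no claim about its holding cost.

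One case remains open. For penalties that are not S-shaped, Remark 10 gives a necessary condition for TP to be a worst monotone policy. We do not know whether that condition is sufficient.

## Appendix: Proofs

We take $\lambda=1$ unless stated otherwise.

### A.1 Proof of Lemma 1

(i) Put $A=\tau(1,2,3,\dots)$ and $n=\lfloor A\rfloor+1$. Given $\mathbf t$, let $u_i=i$ for $i\le n$ and $u_i=i\vee t_i$ for $i>n$. Nonanticipation gives $\tau(\mathbf u)=A$. Since $\mathbf t\le\mathbf u+t_n$, (M1) and (M2) give $\tau(\mathbf t)\le A+t_n$. The moment claims follow because $t_n$ is gamma distributed and $N(A+t_n)-n$ is Poisson with mean $A$.

(ii) The claim for $\tau$ follows from (M1). Suppose that every gap of $\mathbf t'$ is at least the corresponding gap of $\mathbf t$. For the load, it suffices to show that $\tau(\mathbf t)<t_k$ implies $\tau(\mathbf t')<t'_k$.

Put $s=t'_k-t_k$. Let $u_i=t_i$ for $i\le k$ and $u_i=t'_i-s$ for $i>k$. Then $\mathbf u$ is an order sequence that agrees with $\mathbf t$ on $[0,t_k)$, so $\tau(\mathbf u)=\tau(\mathbf t)$. Also $\mathbf t'\le\mathbf u+s$. Hence $\tau(\mathbf t')\le\tau(\mathbf t)+s<t'_k$.

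(iii) Since $x\le\tau(\mathbf t)$, nonanticipation gives $\tau_x\ge0$. The residual policy inherits nonanticipation and (M1). Condition (M2) follows from

$$
(t_1,\dots,t_k,x+s+\mathbf u)\le(t_1,\dots,t_k,x+\mathbf u)+s.
$$

The $n$th entry of $(t_1,\dots,t_k,x+\mathbf u)$ is at most $x+u_n$, so $\tau_x(\mathbf u)\le A+u_n$. The same arguments apply to $\tau^+$, with one fixed order at zero. ∎

### A.2 Proof of Lemma 2

The sorted sequence $\mathbf t\cup s$ is coordinatewise nondecreasing in $s$, and it lies between $\mathbf t\cup0$ and $\mathbf t$. By (M1), $\pi(x,a)$ is nonincreasing in $a$ and satisfies the stated bounds. Its average $w(x)$ satisfies them too.

By Tonelli's theorem and (3),

$$
C_f(\tau)=\int_0^\infty H_\tau(a)\,df(a)=\int_0^\infty\!\int_0^x\pi(x,a)\,df(a)\,dx. \tag{7}
$$

If $f$ is convex, then $df(a)=f'(a)\,da$ with $f'$ nondecreasing. Chebyshev's integral inequality bounds the inner integral by $w(x)f(x)$, which proves (4).

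For a boundary policy, $\pi(x,a)=\mathbb P(N(x)+1<\ell(x))=\mathbb P(\tau^+>x)$ for all $a$. The inner integral then equals $f(x)\mathbb P(\tau^+>x)$, whose integral is $\mathbb EF(\tau^+)$. ∎

### A.3 Proof of Lemma 3

For a Poisson sequence $\mathbf t$ and $u\ge0$, define

$$
\theta(u)=\tau(u,u+t_1,u+t_2,\dots).
$$

By (M1) and (M2), $\theta$ is nondecreasing and 1-Lipschitz, with $\theta(0)=\tau^+(\mathbf t)$.

Let $\xi$ be a unit exponential variable independent of $\mathbf t$. The sequence $(\xi,\xi+t_1,\dots)$ is again Poisson. Thus $\theta(\xi)$ has the law of $\tau$, and

$$
\tau^+\le\theta(\xi)\le\tau^++\xi. \tag{8}
$$

Taking expectations gives $0\le m-m^+\le1$.

Put $t_0=0$ and $d(u)=\theta(u)-u$. On the sequence $(u,u+t_1,\dots)$, the load and cumulative delay of $\tau$ are

$$
Y(u)=\#\{i\ge0:t_i\le d(u)\},\qquad V(u)=\sum_{i\ge0}(d(u)-t_i)_+.
$$

Write $Y^+=N(\tau^+)$. Since $d(u)\le\tau^+$, we have $Y(u)\le1+Y^+$.

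The function $V$ is Lipschitz, with $V(0)=\tau^++W_{\tau^+}$. Its derivative is $V'=(\theta'-1)Y$ almost everywhere. Ties cause no difficulty, since $d'=0$ almost everywhere on each level set $\{d=t_i\}$.

Every Lipschitz function $g$ satisfies $\mathbb Eg(\xi)=g(0)+\mathbb Eg'(\xi)$. Apply this to $V$, conditionally on $\mathbf t$, and use $\mathbb EY(\xi)=m$. This gives

$$
\mathbb EW_\tau=m^++\mathbb EW_{\tau^+}+\mathbb E[\theta'(\xi)Y(\xi)]-m.
$$

Since $\theta'\ge0$, the same identity applied to $\theta$ gives

$$
\mathbb E[\theta'(\xi)Y(\xi)]\le\mathbb E[\theta'(\xi)(1+Y^+)]=m-m^++\mathbb E[(\theta(\xi)-\tau^+)Y^+].
$$

The variable $\tau^+Y^+-W_{\tau^+}$ equals $\sum_{t_i\le\tau^+}t_i$, which has mean $\mathbb E(\tau^+)^2/2$. Combining the last two displays, we obtain

$$
\mathbb EW_\tau+\tfrac12\mathbb E(\tau^+)^2\le\mathbb E[\theta(\xi)Y^+].
$$

Harris's inequality [3, 4] states that a nondecreasing and a nonincreasing square-integrable function of finitely many independent variables have nonpositive covariance. It extends to countably many variables by conditioning on the first $k$ of them and using $L^2$ martingale convergence.

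Apply it to $\xi$ and the gaps of $\mathbf t$. The variable $\theta(\xi)$ is nondecreasing in them. The variable $Y^+$ is nonincreasing, by Lemma 1(ii) for the policy $\tau^+$. Therefore

$$
\mathbb E[\theta(\xi)Y^+]\le\mathbb E\theta(\xi)\,\mathbb EY^+=m\,m^+. \qquad ∎
$$

### A.4 Proof of Lemma 4

Almost surely, the order times are positive and distinct. Put $t_0=0$. Fix $k\ge0$ with $t_k\le\tau$, and consider all continuations of the first $k$ orders. If one of them has $\tau<t_{k+1}$, call its dispatch time $b$. Otherwise put $b=\infty$. Nonanticipation shows that $b\ge t_k$, and that:

- every continuation with $t_{k+1}>b$ has $\tau=b$;
- every continuation with $t_{k+1}\le b$ has $\tau\ge t_{k+1}$.

For finite $u\in(t_k,b]$, let $\mu(u)$ be the value of $m_u^+$ when the orders before $u$ are exactly $t_1,\dots,t_k$. By Lemma 1, $\mu$ is bounded. Define

$$
g(x)=\int_x^be^{-(u-x)}(1+\mu(u))\,du.
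$$

Conditioning on the time of the next order gives $m_x=g(x)$ for $t_k<x\le b\wedge t_{k+1}$. It also gives $g(t_k)=m$ if $k=0$, and $g(t_k)=m_{t_k}^+$ if $k\ge1$. The function $g$ is Lipschitz, with $g'=g-\mu-1$ almost everywhere. For $k=N(\tau)$, we have $b=\tau$ and $g(b)=0$.

The expected remaining time therefore starts at $m$ and has derivative $\kappa_x-1$ between orders. It jumps from $m_{t_i}$ to $m_{t_i}^+$ at each order $t_i\le\tau$, and it ends at zero. The chain rule gives

$$
G(m)=\int_0^\tau(1-\kappa_x)G'(m_x)\,dx+\sum_{t_i\le\tau}\big[G(m_{t_i})-G(m_{t_i}^+)\big]. \tag{9}
$$

On $\{x\le\tau\}$, the variables $m_x$ and $m_x^+$ are bounded and depend only on $x$ and the orders before $x$. Taking expectations with (2) proves (5).

With $G(y)=y$, identity (9) is the representation in (6). Its integrand is predictable, so the isometry for compensated Poisson integrals gives the variance formula. The final bound follows from $\kappa_x\le1$. ∎

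### A.5 Proof of Lemma 5

The equality follows from (3). On every path,

$$
\int_0^\tau xN(x)\,dx=\sum_{t_i\le\tau}t_i(\tau-t_i)+\frac12\sum_{t_i\le\tau}(\tau-t_i)^2. \tag{10}
$$

Write $\mathbb E_x$ for expectation over the orders from time $x$ onward, with the earlier orders fixed. The first sum in (10) equals

$$
\int_0^\tau\sum_{x\le t_i\le\tau}(\tau-t_i)\,dx.
$$

By independent increments, its mean is $\mathbb E\int_0^\tau\mathbb E_xW_{\tau_x}\,dx$.

On $\{x\le\tau\}$, the quantity $\tau(\mathbf t\cup x)-x$ is $(\tau_x)^+$ evaluated at the later orders. By (2), the second sum in (10) has mean $\mathbb E\int_0^\tau\mathbb E_x((\tau_x)^+)^2\,dx$.

Each $\tau_x$ is monotone, so Lemma 3 applies to it and gives

$$
\mathbb E\int_0^\tau xN(x)\,dx\le\mathbb E\int_0^\tau m_xm_x^+\,dx. \tag{11}
$$

Now take $G(y)=y^3/3$ in (5) and substitute $m_x^+=m_x-\kappa_x$. This yields

$$
\frac{m^3}3=\mathbb E\int_0^\tau\Big[m_xm_x^++m_x\kappa_x(1-\kappa_x)+\frac{\kappa_x^3}3\Big]dx. \tag{12}
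$$

Since $0\le\kappa_x\le1\wedge m_x$,

$$
m_x\kappa_x(1-\kappa_x)+\frac{\kappa_x^3}3\ge\kappa_x^2\Big(1-\frac{2\kappa_x}3\Big)\ge\frac{\kappa_x^2}3.
$$

The result follows from (11), (12) and (6). ∎

### A.6 Proof of Theorem 6

Lemmas 2 and 5 give $C_{x^2}(\tau)\le(m^3-\mathrm{Var}(\tau))/3$. Divide by $m$ and restore the time unit to obtain the bound.

For TP, both sides equal $T^2/3$. For QP, $\tau^+=t_{q-1}$, with $t_0=0$. Lemma 2 then gives $C_{x^2}=\mathbb Et_{q-1}^3/3=(q^3-q)/3$. Since $m=\mathrm{Var}(\tau)=q$, equality holds. ∎

### A.7 Expansions for Large Loads

This subsection prepares the necessity parts of Theorems 9 and 11. For a boundary policy at any demand rate, put $X=\tau^+/T$. Lemma 2 gives

$$
AOP_f=\mathbb EF(TX)/T.
$$

Rescaling the policy and the demand rate together makes $T$ arbitrary and leaves the law of $X$ unchanged.

**Smoothing.** Let $k_\delta$ be a smooth probability density supported in $[1-\delta,1+\delta]$, where $0<\delta<1$. Put $f^\delta(x)=\int f(cx)k_\delta(c)\,dc$. This is a penalty that is smooth on $(0,\infty)$, and it converges pointwise to $f$ as $\delta\to0$. Its primitive is $\int c^{-1}F(cx)k_\delta(c)\,dc$.

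An inequality $\mathbb EF(TX)\le\mathbb EF(TX')$ that holds for all $T$ therefore passes to $f^\delta$. Monotonicity of $f^\delta(x)/x$ or $f^\delta(x)/x^2$ passes back to $f$. In the necessity proofs we may thus assume that $f$ is smooth on $(0,\infty)$.

**A second-order estimate.** Suppose that $X_j\ge0$, $q_j\to\infty$, and

$$
q_j\mathbb E(1-X_j)\to\alpha,\qquad q_j\mathbb E(X_j-1)^2\to\beta,\qquad \mathbb E(X_j-1)^4=O(q_j^{-2}).
$$

For smooth $f$, we claim that

$$
\liminf_j\,q_j\big[\mathbb EF(TX_j)-F(T)\big]\ge-\alpha Tf(T)+\frac\beta2T^2f'(T). \tag{13}
$$

If $X_j\le2$ for large $j$, the expression on the left converges to the right side.

To see this, put $R(y)=F(Ty)-F(T)-Tf(T)(y-1)$. Since $F$ is convex, $R\ge0$. As $y\to1$, we have $R(y)/(y-1)^2\to T^2f'(T)/2$. The fourth-moment bound gives

$$
q_j\mathbb E\big[(X_j-1)^21_{\{|X_j-1|>\varepsilon\}}\big]\to0\qquad\text{for every }\varepsilon>0.
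$$

This proves (13). The convergence statement follows because $R(y)/(y-1)^2$ is bounded on $[0,2]$.

**QP.** Here $X=t_{q-1}/q$. The gamma moments give the hypotheses of (13), with $\alpha=\beta=1$.

**HP.** Let $Z$ be standard normal with distribution function $\Phi$, and put $v(z)=\mathrm{Var}(Z\wedge z)$. Fix $z\in\mathbb R$. For large integers $r$, choose $L_r=r+z\sqrt r+O(1)$ so that $q_r=\mathbb E(t_r\wedge L_r)$ is an integer. This is possible because the derivative of $\mathbb E(t_r\wedge L)$ in $L$ is $\mathbb P(t_r>L)$, which tends to $1-\Phi(z)>0$ in that range.

For the HP $t_r\wedge L_r$, we have $X_r=(t_{r-1}\wedge L_r)/q_r$ and $q_r=r+O(\sqrt r)$. Thus $X_r\le2$ for large $r$, and the gamma moments give the fourth-moment bound. Since $\mathbb E(t_k\wedge L)=\mathbb E(N(L)\wedge k)$,

$$
q_r\mathbb E(1-X_r)=\mathbb P(t_r\le L_r)\to\Phi(z).
$$

By the central limit theorem and uniform integrability,

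$$
q_r\mathbb E(X_r-1)^2=\frac{\mathrm{Var}(t_{r-1}\wedge L_r)+O(1)}{q_r}\to v(z).
$$

Hence

$$
q_r\big[\mathbb EF(TX_r)-F(T)\big]\to-\Phi(z)Tf(T)+\frac{v(z)}2T^2f'(T). \tag{14}
$$

Finally, $Z\wedge z=Z-(Z-z)_+=z-(z-Z)_+$ and $\mathrm{Cov}(Z,(Z-z)_+)=1-\Phi(z)$. Therefore

$$
v(z)=1-2(1-\Phi(z))+\mathrm{Var}((Z-z)_+)=\mathrm{Var}((z-Z)_+).
$$

For $z>0$, the bound $\mathbb P(Z>z+u)\le e^{-zu}\,\mathbb P(Z>z)$ gives $\mathbb E(Z-z)_+^2\le2(1-\Phi(z))/z^2$. Together with symmetry, this yields

$$
\lim_{z\to\infty}\frac{1-v(z)}{1-\Phi(z)}=2,\qquad\lim_{z\to-\infty}\frac{v(z)}{\Phi(z)}=0. \tag{15}
$$

### A.8 Proof of Theorem 9

**(a) implies (d), and implies (e) for convex $f$.** Let $\tau$ be monotone and put $\rho=f(m)/m^2$. By (a), $f(x)-\rho x^2$ is nonnegative for $x\le m$ and nonpositive for $x>m$. Since $0\le w\le1$, the function $1_{[0,m]}-w$ has the same signs. Their product has a nonnegative integral, so Lemma 5 gives

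$$
F(m)-\int_0^\infty f(x)w(x)\,dx\ge\rho\Big(\frac{m^3}3-\int_0^\infty x^2w(x)\,dx\Big)\ge0.
$$

Both claims now follow from Lemma 2.

**(d) implies (c), and (c) implies (b).** Every HP is a boundary policy. To obtain (b), apply (c) to $t_q\wedge L$ and let $L\to\infty$, using monotone convergence.

**(b) implies (a).** We may assume that $f$ is smooth. Inequality (13) for QP gives $Tf'(T)\le2f(T)$ for every $T>0$, which is (a).

Since (e) implies (b), it remains to prove that (a) implies (e) for S-shaped $f$.

**Capping a convex penalty.** Let $\varphi$ be a convex penalty that satisfies (a). We claim that every monotone policy satisfies

$$
\int_0^bH_\tau(a)\,d\varphi(a)\le\int_0^b(m-a)_+\,d\varphi(a),\qquad 0<b\le\infty. \tag{16}
$$

For $b\ge m$, the right side equals $\int_0^m\varphi(x)\,dx$. The claim then follows from (7) and the convex case.

For $b<m$, choose $L$ with $\mathbb E(\tau\wedge L)=b$. Then $L\ge b$. The function $\pi$ of the policy $\tau\wedge L$ is $\pi(x,a)1_{\{x<L\}}$. For $a\le b$, equation (3) and Lemma 2 give

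$$
H_\tau(a)-H_{\tau\wedge L}(a)=\int_L^\infty\pi(x,a)\,dx\le\int_L^\infty\mathbb P(\tau>x)\,dx=m-b.
$$

The policy $\tau\wedge L$ is monotone with mean $b$, so the case already proved gives

$$
\int_0^bH_{\tau\wedge L}(a)\,d\varphi(a)\le\int_0^b(b-a)\,d\varphi(a).
$$

These two bounds prove (16).

Now suppose that $df=h\,d\varphi$, where $h\ge0$ is nonincreasing on $(0,\infty)$. Each set $\{h>y\}$ is an initial interval. Apply (16) on that interval and integrate over $y>0$. This gives

$$
C_f(\tau)\le\int_0^\infty(m-a)_+\,df(a)=F(m).
$$

**Representing an S-shaped penalty.** It suffices to find such $\varphi$ and $h$. For concave $f$, take $\varphi(x)=x$ and $h=f'$.

Otherwise, let $f$ change from convex to concave at $c\in(0,\infty)$. Let $s$ be the larger of its one-sided derivatives at $c$. By (a), $s\le2f(c)/c$. If $s=0$, then $f=0$ and there is nothing to prove. If $s>0$, put $\varphi=f$ on $[0,c]$ and $\varphi(x)=f(c)+s(x-c)$ for $x>c$.

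This penalty is convex. It satisfies (a) because, for $x>c$,

$$
x\varphi'(x)=cs+(x-c)s\le2\varphi(x).
$$

Take $h=1$ on $(0,c)$ and $h=f'/s$ on $[c,\infty)$, using right derivatives. Then $h$ is nonincreasing and $df=h\,d\varphi$. ∎

### A.9 Proof of Theorem 11

**(a) implies (c).** Let $\tau$ be a boundary policy with integer mean $q$. Its function $w$ and that of the matched QP are

$$
w(x)=\mathbb P(N(x)+1<\ell(x)),\qquad w_Q(x)=\mathbb P(N(x)+1<q).
$$

Choose $x_0\in[0,\infty]$ such that $\ell\ge q$ before $x_0$ and $\ell\le q$ after it. If $x_0$ is zero or infinite, then $\tau$ and $t_q$ are ordered on every path. Their means agree, so they are equal almost surely.

Otherwise, both $w-w_Q$ and $f(x)-xf(x_0)/x_0$ are nonnegative before $x_0$ and nonpositive after it. By Lemma 2,

$$
C_f(\tau)-C_f(t_q)\ge\frac{f(x_0)}{x_0}\big(\mathbb EW_\tau-\mathbb EW_{t_q}\big).
$$

For every policy with finite mean, [10, Eq. (3)] gives

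$$
\mathbb EW_\tau=\tfrac12\mathbb E[N(\tau)(N(\tau)-1)]. \tag{17}
$$

The last difference therefore equals $\mathrm{Var}(N(\tau))/2$, which is nonnegative.

**(c) implies (b).** Every HP is a boundary policy.

**(b) implies (a).** We may assume that $f$ is smooth. Compare the HPs of Appendix A.7 with their matched QPs. By (13) and (14),

$$
\tfrac12(1-v(z))\,Tf'(T)\le(1-\Phi(z))f(T).
$$

Let $z\to\infty$ and use (15). Then $Tf'(T)\le f(T)$ for all $T>0$, which is (a). ∎

### A.10 Proof of Theorem 12

(i) By (13) and (14), it suffices to find $z$ with

$$
\frac p2v(z)-\Phi(z)<\min\Big(0,\frac p2-1\Big).
$$

By (15), every sufficiently large $z$ works when $1<p\le2$. Every sufficiently negative $z$ works when $p>2$.

(ii) Assume $m\ge1$. No constant below depends on the policy or on $m$.

We first bound moments. By (6), $\tau-m$ and $N(\tau)-m$ are compensated Poisson integrals over $(0,\tau]$, with integrands $-\kappa_x$ and $1-\kappa_x$. Both have quadratic variation at most $N(\tau)$.

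For $k\ge2$, the Burkholder–Davis–Gundy inequality [7, Theorem 26.12] gives $\|M_\infty\|_k\le c_k\|[M]_\infty^{1/2}\|_k$ for a square-integrable martingale $M$ starting at zero. Put $B=\|N(\tau)-m\|_k$, which is finite by Lemma 1. Then $B$ and $\|\tau-m\|_k$ are both at most $c_k(m+B)^{1/2}$. Hence both are $O(\sqrt m)$.

The coupling (8) gives

$$
\|(m-\tau^+)_+\|_k\le\|(m-\tau)_+\|_k+\|\xi\|_k.
$$

This is also $O(\sqrt m)$. Taking $k=2$ and using (6), we obtain

$$
\mathbb E(m-\tau^+)_+^2+\mathbb E(\tau-m)_+^2\le\mathrm{Var}(\tau)+O(\sqrt m)\le m+O(\sqrt m). \tag{18}
$$

Now put $\psi(x)=x^p-m^{p-2}x^2$ and $\Psi(y)=\int_m^y\psi(x)\,dx$. The function $\psi$ is negative on $(0,m)$ and positive on $(m,\infty)$. Lemmas 2 and 5 give

$$
C_f(\tau)-\frac{m^{p+1}}{p+1}\le\int_0^\infty\psi(x)\big(w(x)-1_{[0,m]}(x)\big)\,dx\le\mathbb E\Psi(\tau^+\wedge m)+\mathbb E\Psi(\tau\vee m).
$$

By Taylor's theorem, uniformly in $y\ge0$,

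$$
\Psi(y)=\frac{p-2}2m^{p-1}(y-m)^2+O\big(m^{p-2}|y-m|^3+|y-m|^{p+1}\big).
$$

Combine this with (18) and the moment bounds. Since $(p+1)/2\le p-1/2$,

$$
C_f(\tau)\le\frac{m^{p+1}}{p+1}+\frac{p-2}2m^p+O(m^{p-1/2}).
$$

Dividing by $m^{p+1}$ proves the upper bound.

For QP with $q\ge2$, Lemma 2 and Stirling's formula give

$$
C_f(t_q)=\frac{\Gamma(q+p)}{(p+1)\Gamma(q-1)}=\frac{q^{p+1}}{p+1}+\frac{p-2}2q^p+O(q^{p-1}). \qquad ∎
$$

### A.11 Verification of Remarks 8 and 10

**Dropping (M1).** Wait for the first order, and then dispatch as soon as $\log3$ time units pass without a new one. The load is geometric with mean $3$. By (17), $AOD=2$. Hence $AOSD\ge4$, whereas the matched TP has $AOSD=3$.

Take the minimum of this dispatch time and $t_n$. The resulting policy is finite on every sequence and satisfies (M2). By monotone convergence, it is still worse than its matched TP for large $n$.

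**Weakening (M2).** Let $\tau=ct_q$ with $c>1$, and put $d=c-1$. This policy satisfies (M1) and $\tau(\mathbf t+s)=\tau(\mathbf t)+cs$. Given $t_q=y$, the first $q-1$ orders are uniform on $[0,y]$, and the orders after $y$ are Poisson. The cumulative squared delay has conditional mean

$$
y^2\Big[\frac{(q-1)(c^3-d^3)}3+d^2\Big]+\frac{d^3y^3}3.
$$

Using $\mathbb Et_q^2=q(q+1)$, $\mathbb Et_q^3=q(q+1)(q+2)$ and $T=cq$, we obtain

$$
AOSD=\frac{T^2}3+(q+1)(c-1)^2-\frac{c^2}3.
$$

This exceeds $T^2/3$ for large $q$.

**Shifted penalties.** At any rate $\lambda$, the policy $t_q+y$ is monotone, and

$$
C_f(t_q+y)=C_{f_y}(t_q)+qf(y)+\lambda F(y).
$$

Its matched TP has period $q/\lambda+y$ and penalty per cycle

$$
\lambda\int_0^{q/\lambda}f_y(x)\,dx+qf(y)+\lambda F(y).
$$

Statement (e) of Theorem 9 for $f$ therefore implies statement (b) for $f_y$. Hence $f_y$ satisfies (a). ∎
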